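# The price of dominating pairs in private partition selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison and Manurangsi found the optimal partition selection mechanism under approximate Rényi differential privacy (RDP) when each user holds one partition. They asked for a mechanism better suited to accounting by privacy loss distributions, and they observed numerically that additive noise is suboptimal. We show that these two issues have the same cause, and we determine its cost.

Suppose that a mechanism is run $k$ times and that $(\varepsilon,\delta)$-DP must be certified from $m$ dominating pairs. Let $\varepsilon$ and $m$ be fixed, let $\delta$ be fixed or polynomially small, and let $k\to\infty$. The smallest count at which a partition can be released with certainty is then $(\tau_m+o(1))\sigma\sqrt k$. Here $\sigma$ is the scale of the analytic Gaussian mechanism, and
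$$\tau_1=2\pi,\qquad \tau_m=\pi+\frac{\Gamma(1/4)^4/(12\pi)+o(1)}{m}\quad(m\to\infty).$$
Without any restriction on the accountant the constant is $\pi$, and RDP accounting attains it as $\delta\to0$. Thus the standard one-pair accountant doubles the threshold, however the mechanism is designed, and no fixed number of pairs removes the loss. We also prove that under approximate RDP, additive noise costs less than a factor of two in the threshold for all parameters, and that two is sharp.

## 1 Introduction

A system that answers many queries with differential privacy (DP) [DMNS06] needs an accountant to add up their costs. One kind of accountant tracks a Rényi divergence [Mir17, PS22] and converts it to $(\varepsilon,\delta)$ at the end, with some loss. Another replaces the mechanism by a *dominating pair* of distributions and composes the privacy loss distribution (PLD) of that pair exactly [SMM19, KJH20, ZDW22]. The second kind is usually regarded as tighter.

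In partition selection, the goal is to publish the keys that occur in a dataset, and never a key that does not occur. A natural measure of utility is the *threshold*, the count from which a key is always published. Harrison and Manurangsi [HM26] gave the optimal mechanism under approximate RDP. Their conclusion notes that it appears to lack a tight dominating pair, and proposes designing a mechanism for PLD accounting instead. We determine the best threshold that any such design can achieve under many compositions.

### 1.1 Related work

[DVGM22] found the optimal $(\varepsilon,\delta)$-DP mechanism for users with one partition, and showed that truncated discrete Laplace noise nearly matches it. [HM26] extended the optimality result to approximate RDP. They also gave a convex program for the best additive noise and found a numerical gap, but no formula or bound for its size. [GDG+26] give dominating pairs for thresholded Gaussian and Laplace noise, to which our lower bounds apply.

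Every mechanism has a tightest dominating pair, although it need not come from two actual datasets [ZDW22]. Composing that pair can be lossy, as it is for exponential mechanisms [DDR20]. Recently, [Bok26] studied whether Rényi accountants for DP-SGD can gain by using a different pair. [RGC+26] showed that the optimal conversion from RDP to a trade-off function is traced out by Bernoulli pairs. These works analyze given mechanisms or guarantees. We optimize over all mechanisms that an accountant can certify.

Several of our tools come from earlier work. Lemma 9 adapts the canonical noise distributions of [AV23, AR23] to pairs that need not be symmetric. Central limit theorems for privacy loss appear in [SMM19, DRS22]. The squared cosine density is known to minimize Fisher information on an interval [Bic81], and Fisher information has been used to design private noise [FS19, AAC+23]. Section 5 uses the classical change of variables between the Brownian bridge and the Ornstein–Uhlenbeck process, and it places intervals as in high-resolution quantization [PD51].

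### 1.2 Our contributions

Throughout, a user changes one count by one in each run. Our asymptotic results on composition hold in the *composition regime*: $\varepsilon>0$ is fixed, $k\to\infty$, and $\delta\in(0,1)$ is either fixed or tends to zero with $\delta\ge k^{-O(1)}$.

**One dominating pair and additive noise (Section 3).** For all parameters, the best threshold certifiable from one pair equals the best threshold of additive noise. It is less than twice the unrestricted optimum (Theorem 11).

**The optimal threshold with $m$ pairs (Sections 4 and 5).** For fixed $m$, the optimal threshold in the composition regime is $(\tau_m+o(1))\sigma\sqrt k$, where $\tau_m$ is the value of a variational problem (Theorem 16). The lower bound covers all mechanisms, including those with correlated decisions. We prove that $\tau_1=2\pi$ and that $m(\tau_m-\pi)\to\Gamma(1/4)^4/(12\pi)\approx4.58$ (Theorems 18 and 19).

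**Comparison with Rényi accounting (Section 6.1).** At $(\varepsilon,\delta)=(1,10^{-5})$ and large $k$, one pair forces a threshold more than $1.84$ times that of [HM26], even after their lossy conversion to DP. At every fixed release probability, it forces a count more than $1.44$ times theirs. Taking $k\to\infty$ and then $\delta\to0$, the number of pairs needed to match the Rényi bound is $\Theta(\log(1/\delta)/\log\log(1/\delta))$, and we give the constant (Corollary 22).

**The additive noise gap under RDP (Section 6.2).** We give the sharp form of the separation observed in [HM26]. Additive noise always costs less than a factor of two in the threshold. At a fixed order $\alpha$, with a large threshold $n$ and $n^{-O(1)}\le\delta=o(1/n)$, the factor tends to two. Equivalently, the RDP parameter must be four times larger (Theorem 24).

## 2 Preliminaries

Logarithms are natural. For a distribution $P$ on $\mathbb Z$, let $P_+(x)=P(x-1)$. The *swap* of a pair $(P,Q)$ is $(Q,P)$. We write $h(p)=\sqrt{p(1-p)}$, so that $\int_0^\gamma dp/h=2\arcsin\sqrt\gamma$.

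### 2.1 Privacy tools

The hockey stick divergence is
$$H_\varepsilon(P\|Q)=\sup_S\{P(S)-e^\varepsilon Q(S)\}=\mathbb E_P\big[(1-e^{\varepsilon-Z})_+\big],$$
where $Z=\log(dP/dQ)$ is the privacy loss.

**Definition 1 (Domination).** The *power function* of $(P,Q)$ is $\beta(p)=\max\{\mathbb E_Pt:\mathbb E_Qt=p\}$, where $t$ ranges over $[0,1]$-valued tests. Its *gain* is $\beta(p)-p$. A pair *dominates* another if its power function is at least as large everywhere.

This is equivalent to the definition in [ZDW22]. We use the following standard facts [DRS22].

- The function $\beta$ is continuous, concave and nondecreasing, and the gain is nonnegative.
- A dominated pair is a post-processing of the dominating pair (Blackwell's theorem).
- For $q\ge p$, the pair $(\mathrm{Ber}(q),\mathrm{Ber}(p))$ is dominated by $(P,Q)$ exactly when $q\le\beta(p)$.

**Definition 2 (Composition).** In a *$k$-round experiment* with a set of pairs, a randomized adversary adaptively picks $k$ pairs from the set or their swaps. It receives one sample per round, either always from the first member or always from the second. The set is *$(\varepsilon,\delta)$-private for $k$ rounds* if the two laws of the transcript always have $H_\varepsilon\le\delta$.

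This property is preserved if we add a pair that the adversary can simulate by picking an available pair at random and post-processing the sample.

**Definition 3 (Approximate RDP [PS22]).** For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$. Let $D_\alpha^{\delta_0}(P\|Q)$ be the infimum of $D_\alpha(P'\|Q')$ over all decompositions into distributions
$$P=(1-\delta_0)P'+\delta_0P'',\qquad Q=(1-\delta_0)Q'+\delta_0Q''.$$
A mechanism is *$(\delta_0,\alpha,\varepsilon_0)$-RDP* if this is at most $\varepsilon_0$ for all neighboring inputs.

A bound on $D_\alpha^{\delta_0}$ is preserved by post-processing and by mixtures, because the same is true of $D_\alpha$. The divergence is zero when the total variation distance is at most $\delta_0$.

Suppose that $x=dP/dQ-1$ satisfies $\alpha\|x\|_\infty\to0$, and put $\chi^2=\mathbb E_Qx^2$. Expanding $(1+x)^\alpha$ and $(1+x)^{1-\alpha}$ to second order gives
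$$D_\alpha(P\|Q),\ D_\alpha(Q\|P)=(1+o(1))\,\alpha\chi^2/2.\tag{1}$$

**Proposition 4 ([HM26, Propositions 5 and 6], following [PS22, CKS20]).** If every pair in a set, and every swap, has $D_\alpha^{\delta_0}\le\varepsilon_0$, then the set is $(\varepsilon,k\delta_0+C_\alpha(k\varepsilon_0))$-private for $k$ rounds, where
$$C_\alpha(x)=\alpha^{-1}(1-1/\alpha)^{\alpha-1}e^{(\alpha-1)(x-\varepsilon)}.$$

For Gaussian noise of scale $s$, exact accounting and Rényi accounting give, respectively,
$$\delta_G(s)=H_\varepsilon\big(N(1,s^2)\,\|\,N(0,s^2)\big),\qquad \delta_R(s)=\inf_{\alpha>1}C_\alpha\big(\alpha/(2s^2)\big).$$
The function $\delta_G$ decreases strictly from $1$ to $0$. Define $\sigma$ by $\delta_G(\sigma)=\delta$ [BW18], and let $\sigma_R=\inf\{s:\delta_R(s)<\delta\}\ge\sigma$.

**Lemma 5.** For fixed $\varepsilon$ and $L=\log(1/\delta)\to\infty$, we have $\varepsilon^2\sigma^2\sim2L$ and $\sigma_R/\sigma-1\sim(\log L)/(4L)$.

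*Proof.* Let $a=\varepsilon s-1/(2s)$, and let $\Phi'$ be the standard normal density. As $s\to\infty$,
$$\delta_G(s)=\int_0^\infty(1-e^{-y/s})\Phi'(a+y)\,dy\sim\frac{\Phi'(a)}{sa^2}.$$
With $\alpha_0=\varepsilon s^2+1/2$, we also have
$$\log C_\alpha\big(\alpha/(2s^2)\big)=\frac{(\alpha-\alpha_0)^2}{2s^2}-\frac{a^2}2-\log\alpha+O(1).$$
Since $\log\alpha\le\log\alpha_0+(\alpha-\alpha_0)/\alpha_0$, the infimum over $\alpha$ is $-a^2/2-\log\alpha_0+O(1)$. Therefore
$$L=\tfrac12\varepsilon^2\sigma^2+3\log\sigma+O(1)=\tfrac12\varepsilon^2\sigma_R^2+2\log\sigma_R+O(1).$$
This gives the first claim. It also gives $\varepsilon^2(\sigma_R^2-\sigma^2)=\log L+O(1)$, and hence the second. ∎

**Lemma 6.** In the composition regime, let $\rho=1/(\sigma\sqrt k)$ and fix $c>0$. Consider sets of pairs that satisfy $|dP/dQ-1|\le\sqrt\rho$ and, uniformly, $\chi^2=(c^2+o(1))\rho^2$. For large $k$:

1. If $c<1$, every $k$-round experiment has $H_\varepsilon\le(1-\Omega(1))\delta$.
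2. If $c>1$, every pair has $H_\varepsilon(P^{\otimes k}\|Q^{\otimes k})>\delta$.

*Proof.* By Taylor expansion, the privacy loss of each pair and each swap is $O(\sqrt\rho)$, with mean $(1+o(1))\chi^2/2$ and variance $(1+o(1))\chi^2$.

*Case I: $\delta$ is fixed.* A martingale whose increments are uniformly $o(1)$, and whose conditional variances sum to $v+o(1)$, converges in law to $N(0,v)$ [HH80, Corollary 3.1]. So for any sequence of adversaries, the total loss converges to $N(c^2/(2\sigma^2),c^2/\sigma^2)$. Hence $H_\varepsilon\to\delta_G(\sigma/c)$, which gives both claims.

*Case II: $\delta\to0$.* Here $\sigma=O(\sqrt{\log k})$. For $c<1$, apply (1) and Proposition 4 with $\alpha=\varepsilon\sigma^2/c^2$. By Lemma 5, this gives $H_\varepsilon\le\delta^{1/c^2+o(1)}$.

For $c>1$, we use Kolmogorov's lower bound [Sto74, Theorem 5.2.2]. It states that if $S$ has variance one and is a sum of independent centered terms bounded by $\lambda$, then $\mathbb P(S>x)\ge e^{-(1+o(1))x^2/2}$ whenever $x\to\infty$ and $\lambda x\to0$. Fix $t>0$ with $\theta=(\varepsilon+t)^2/(c\varepsilon)^2<1$. We apply the bound to the standardized total loss, with $\lambda=O(\sigma\sqrt\rho)$ and $x\sim(\varepsilon+t)\sigma/c$. The loss exceeds $\varepsilon+t$ with probability at least $\delta^{\theta+o(1)}$. Thus $H_\varepsilon\ge(1-e^{-t})\delta^{\theta+o(1)}>\delta$. ∎

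### 2.2 Partition selection

A dataset is a count vector $X\in\mathbb Z_{\ge0}^U$. The datasets $X$ and $X+e_u$ are neighbors, in both orders.

**Definition 7 (Partition selection).** A *mechanism* $M$ outputs a random subset of $\{u:X_u>0\}$. Its *threshold* is the least $n$ such that every $u$ with $X_u\ge n$ is always released. For a fixed partition $u$, let $\phi_M(n)=\mathbb P(u\in M(ne_u))$. For $\gamma\in(0,1]$, let $n_\gamma(M)$ be the least $n$ with $\phi_M(n)\ge\gamma$.

The threshold is at least $n_1(M)$. A *primitive* $\phi$, with $\phi(0)=0$, releases each $u$ independently with probability $\phi(X_u)$. By [HM26, Theorem 14], there is a nondecreasing $(\delta_0,\alpha,\varepsilon_0)$-RDP primitive that is pointwise at least every other such primitive. It is called $\pi^*$ there. We call it $\phi^*$, to keep $\pi$ for the constant.

An *additive noise mechanism* with threshold at most $n$ adds independent noise from a distribution $P$ on $\{0,\dots,n-1\}$ to each count, and selects the noisy counts that are at least $n$. As in [HM26, Section 6], its privacy is that of the noisy counts, that is, of $(P_+,P)$ and its swap.

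**Definition 8 (Covers).** An *$m$-cover* of $M$ is a list of $m$ pairs such that every pair $(M(X+e_u),M(X))$ is dominated by one of them. The cover *certifies* $(\varepsilon,\delta)$ for $k$ runs if it is $(\varepsilon,\delta)$-private for $k$ rounds. Let $T_m$ be the least threshold of a mechanism with such a cover. Let $T_\infty$ be the least threshold of a mechanism whose own neighboring pairs are $(\varepsilon,\delta)$-private for $k$ rounds.

Blackwell's theorem gives $T_1\ge T_2\ge\dots\ge T_\infty$. Standard PLD accounting has $m=1$.

Our asymptotic lower bounds for covers use only the inequality $H_\varepsilon(P^{\otimes k}\|Q^{\otimes k})\le\delta$ for each pair in the cover. They therefore also apply to accountants that ignore adaptivity, or that treat addition and removal separately.

## 3 One dominating pair and additive noise

The results of this section hold for all parameters.

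**Lemma 9.** If $(P,Q)$ is a $1$-cover of a mechanism with threshold $n$, then there is a distribution $\Pi$ on $\{0,\dots,n-1\}$ such that $(P,Q)$ dominates $(\Pi_+,\Pi)$.

*Proof.* Let $q_0=0$ and $q_{j+1}=\beta(q_j)$. By induction $\phi_M(j)\le q_j$, so $q_n=1$. After decreasing $n$ if necessary, we have $q_0<\dots<q_n=1$. Put $\Pi(n-j)=q_j-q_{j-1}$ for $1\le j\le n$.

The set $\{x\ge n-j\}$ has mass $q_j$ under $\Pi$ and mass $\beta(q_j)$ under $\Pi_+$. The likelihood ratio at $n$ is infinite. At $n-j$ it is the slope of the chord of $\beta$ over $[q_{j-1},q_j]$, which is nonincreasing in $j$. By the Neyman–Pearson lemma, the power function of $(\Pi_+,\Pi)$ interpolates $\beta$ linearly at the points $q_j$. By concavity, it is at most $\beta$. ∎

**Lemma 10.** If $M$ has threshold $n$, then there is a distribution $P$ on $2n-1$ consecutive integers such that $(P_+,P)$ can be simulated from a randomly chosen neighboring pair of $M$.

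*Proof.* For $1\le j\le n$, put $P(j)=\phi_M(j)/n$ and $P(n+j)=(1-\phi_M(j))/n$. Note that $P(2n)=0$.

Draw $J$ uniformly from $\{1,\dots,n\}$ and run $M$ on either $(J-1)e_u$ or $Je_u$. Output $J$ if $u$ is released, and $n+J$ otherwise. On the second input the output has law $P$. On the first it has law $P_+$, because $\phi_M(0)=0$ and $\phi_M(n)=1$. ∎

**Theorem 11.** For all $k\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, the value $T_1$ is the least threshold of an additive noise mechanism that is $(\varepsilon,\delta)$-private for $k$ rounds. The noise can be taken to be symmetric. Moreover,
$$T_\infty\le T_1\le2T_\infty-1.$$

*Proof.* An additive noise mechanism has the $1$-cover $(P_+,P)$, and Lemma 9 gives the converse. Lemma 10 then gives the upper bound on $T_1$.

For symmetry, let $\bar P(x)=P(n-1-x)$. The map $x\mapsto n-x$ sends $(P,P_+)$ to $(\bar P_+,\bar P)$. Hence the noise $(P+\bar P)/2$ can be simulated by choosing between $(P_+,P)$ and its swap with a fair coin. ∎

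For symmetric noise, the pair is a relabeling of its swap. So $T_1$ is attained by the usual PLD computation with a single pair.

## 4 Optimal partition selection with $m$ dominating pairs

The gain of a pair limits how much one user can raise the release probability. We will see that the privacy cost of the pair is governed by the integral of the squared derivative of its gain. This leads to the following problem.

**Definition 12.** Let $\mathcal G$ be the set of continuous concave functions $g$ on $[0,1]$ with $g(0)=g(1)=0$ and *energy* $\int_0^1g'^2\le1$. Let
$$\tau_m=\inf_{g_1,\dots,g_m\in\mathcal G}\int_0^1\frac{dp}{\max_ig_i(p)}.$$

The infimum is unchanged if "concave" is replaced by "nonnegative and absolutely continuous". Indeed, rearranging $g'$ in decreasing order preserves the energy and does not decrease $g$.

### 4.1 The lower bound

We treat both privacy notions at once. Along a sequence $\rho\to0$, call pairs $(P,Q)$ *$\rho$-admissible* if one of the following holds throughout:

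- **(a)** We are in the composition regime, $\rho=1/(\sigma\sqrt k)$, and $H_\varepsilon(P^{\otimes k}\|Q^{\otimes k})\le\delta$.
- **(b)** The order $\alpha>1$ is fixed, $\delta_0=o(\rho)$, and $D_\alpha^{\delta_0}(P\|Q)\le\alpha\rho^2/2$.

**Lemma 13.** Let $g_\rho$ be the gains of $\rho$-admissible pairs. The functions $g_\rho/\rho$ are uniformly bounded, and a subsequence converges locally uniformly on $(0,1)$ to a member of $\mathcal G$.

*Proof.* Fix $0=p_0<\dots<p_r=1$, and put $b_i=p_i-p_{i-1}$. Let $d_1=g_\rho(p_1)$, and let $d_i=g_\rho(p_i)-g_\rho(p_{i-1})$ for $i>1$. Nested likelihood ratio tests of sizes $p_1,\dots,p_{r-1}$ post-process the pair into $\tilde P(i)=b_i+d_i$ and $\tilde Q(i)=b_i$. We claim that
$$\chi^2=\sum_i d_i^2/b_i\le(1+o(1))\rho^2.\tag{2}$$

Otherwise, $\chi\ge c\rho$ along a subsequence, for some $c>1$. With a suitable probability, replace the sample by a fresh draw from $\tilde Q$. This post-processing lets us assume that $\chi=c\rho$. Since the $b_i$ are fixed, the likelihood ratio is then $1+O(\rho)$.

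In case (a), this contradicts Lemma 6. In case (b), the components $P',Q'$ of any decomposition of $\tilde P,\tilde Q$ differ from them by $o(\rho)$ in each coordinate. So (1) gives $D_\alpha^{\delta_0}(\tilde P\|\tilde Q)=(c^2+o(1))\alpha\rho^2/2$, again a contradiction. This proves (2).

Taking $r=2$ gives $\limsup g_\rho(p)/\rho\le h(p)$ for each $p\in(0,1)$. A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$. The functions $g_\rho/\rho$ are therefore uniformly bounded, and so they are uniformly Lipschitz on each compact subset of $(0,1)$.

A subsequence thus converges locally uniformly to a concave $g$ with $0\le g\le h$. Extend $g$ by zero at both endpoints. By (2), every piecewise linear interpolant of $g$ has energy at most one. Fatou's lemma gives $g\in\mathcal G$. ∎

**Proposition 14.** Fix $m$, and suppose that mechanisms $M_\rho$ have $m$-covers of $\rho$-admissible pairs. Then there are $g_1,\dots,g_m\in\mathcal G$ and a subsequence along which, for every $\gamma\in(0,1]$,
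$$\liminf\ \rho\,n_\gamma(M_\rho)\ge\int_0^\gamma\frac{dp}{\max_ig_i(p)}.$$

*Proof.* Let $G_\rho$ be the maximum of the $m$ gains. By Lemma 13, $G_\rho=O(\rho)$. Along a subsequence, $G_\rho/\rho$ converges locally uniformly to a function $G=\max_ig_i$ with $g_i\in\mathcal G$. Consecutive values $p=\phi_{M_\rho}(n)$ and $p'=\phi_{M_\rho}(n+1)$ satisfy $p'-p\le G_\rho(p)$.

Fix $0<a<b<\gamma$ and $\eta>0$, and define
$$\Psi(p)=\int_{[0,p]\cap[a,b]}\frac{dq}{G(q)+\eta}.$$
Suppose that $p'>p$ and that $[p,p']$ meets $[a,b]$. For small $\rho$, we have $p'-p\le\rho(G(p)+\eta/2)$. By uniform continuity, we also have $G(q)+\eta\ge G(p)+\eta/2$ on $[p,p']$.

Hence each step raises $\Psi$ by at most $\rho$, and $\rho n_\gamma\ge\int_a^bdq/(G+\eta)$. Now let $\eta,a\downarrow0$ and $b\uparrow\gamma$. ∎

### 4.2 A matching mechanism

Let $G$ be a maximum of finitely many nonnegative continuous concave functions on $[0,1]$, with $\int_0^1dp/G<\infty$. Given $c\in(0,1)$ and small $\rho,\zeta>0$, put
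$$R=\rho^{-1/2},\qquad\hat G(p)=\min\{G(p),Rp,R(1-p)\}.$$
Define a primitive by $\phi(0)=0$, $\phi(1)=\zeta$ and, for $n\ge1$,
$$\phi(n+1)=\begin{cases}\phi(n)+c\rho\,\hat G(\phi(n))&\text{if }\phi(n)<1-\zeta,\\1&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 15.** If $\rho,\zeta\to0$ with $\zeta\ge\rho^{O(1)}$, then uniformly in $\gamma\in(0,1]$,
$$\rho\,n_\gamma(\phi)\le c^{-1}\int_0^\gamma dp/G+o(1).$$

*Proof.* The function $\hat G$ is a maximum of concave functions that lie between $0$ and $R\min\{p,1-p\}$, so it is $R$-Lipschitz. On a step from $p$ to $p+c\rho\hat G(p)$, it is therefore at most $(1+\sqrt\rho)\hat G(p)$. The integral of $1/\hat G$ over the step is thus at least $c\rho/(1+\sqrt\rho)$.

All but three of the steps needed to reach $\gamma$ lie in $I=[\zeta,1-\zeta]\cap[0,\gamma]$. Finally,
$$\int_I\frac{dp}{\hat G}\le\int_0^\gamma\frac{dp}G+\frac{2\log(1/\zeta)}R,$$
and the last term tends to zero. ∎

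**Theorem 16.** For every fixed $m$, in the composition regime,
$$T_m=(\tau_m+o(1))\,\sigma\sqrt k.$$

*Proof.* *(Lower bound)* Apply Proposition 14 with $\gamma=1$ to a subsequence that attains $\liminf T_m/(\sigma\sqrt k)$.

*(Mechanism)* Choose $g_1,\dots,g_m\in\mathcal G$ that nearly attain $\tau_m$. We may assume that each has energy exactly one. Use (3) with $G=\max_ig_i$, $\rho=1/(\sigma\sqrt k)$, $\zeta=\delta/k^2$, and a fixed $c$ close to one. Lemma 15 gives the required threshold, so it remains to find a cover that certifies it.

*(Cover)* Let $\hat g_i=\min\{g_i,Rp,R(1-p)\}$. This replaces $g_i$ by chords on two end intervals whose lengths tend to zero. Its energy therefore tends to one. Let $Q_i$ be uniform on $[0,1]$, and let $P_i$ have density $1+c\rho\hat g_i'$. The power function of this pair is $\beta_i(p)=p+c\rho\hat g_i(p)$.

Next, mix a new symbol into $P_i$ with weight $\zeta$, and a different new symbol into $Q_i$ with weight $\zeta$. The power function becomes
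$$\zeta+(1-\zeta)\beta_i\big(\min\{1,p/(1-\zeta)\}\big).$$
This is at least $\beta_i(p)$, equals $\zeta$ at $0$, and equals $1$ on $[1-\zeta,1]$. So each step of (3) is dominated by one of the $m$ modified pairs.

*(Privacy)* The unmodified pairs satisfy the hypotheses of Lemma 6 with $c<1$. Their experiments have $H_\varepsilon\le(1-\Omega(1))\delta$. The new symbols change each transcript law by at most $k\zeta=\delta/k$ in total variation. Hence the cover certifies $(\varepsilon,\delta)$ for large $k$. ∎

## 5 Evaluating the constants

We pass to log-odds. Put
$$s=\log\frac p{1-p},\qquad w(s)=h(p)=\frac1{2\cosh(s/2)},\qquad v(s)=\frac{g(p)}{h(p)}.$$
Then $dp=w^2ds$ and $\int w=\pi$. The function $b=w'/w=-\frac12\tanh(s/2)$ satisfies $b^2-b'=1/4$. For smooth compactly supported $v$, integration by parts gives
$$\int_0^1g'^2\,dp=\int(v'+bv)^2ds=\int\big(v'^2+v^2/4\big)\,ds=:\|v\|^2.$$
By density, $g\mapsto v$ is an isometry from the Sobolev space $H^1_0(0,1)$ onto $H^1(\mathbb R)$ with this norm. Thus
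$$\tau_m=\inf\Big\{\int\frac wV\,ds\ :\ V=\max_{i\le m}v_i,\ v_i\ge0,\ \|v_i\|\le1\Big\}.\tag{4}$$

### 5.1 One pair

**Lemma 17.** Let $F$ be absolutely continuous on $[0,y]$ and positive on $(0,y)$, with $F(0)=0$ and $\int F'^2\le1$. Then $\int_0^ydq/F\ge\pi\sqrt y$. If also $F(y)=0$, then $\int_0^ydq/F\ge2\pi\sqrt y$.

*Proof.* We may assume that $\ell=\int_0^ydq/F$ is finite. Substitute $x=\int_0^qdt/F(t)$ and $\psi(x)=\sqrt{F(q)}$. Then $\int_0^\ell\psi^2dx=y$ and $4\int_0^\ell\psi'^2dx=\int_0^yF'^2dq\le1$.

Since $\psi(0)=0$, Wirtinger's inequality gives $\int\psi'^2\ge(\pi/(2\ell))^2\int\psi^2$. If also $\psi(\ell)=0$, the constant improves to $(\pi/\ell)^2$. ∎

**Theorem 18.** We have $\tau_1=2\pi$. Moreover, for every $g\in\mathcal G$ and $\gamma\in(0,1]$,
$$\int_0^\gamma dp/g\ge\pi\arcsin\sqrt\gamma.$$

*Proof.* A nonzero $g\in\mathcal G$ is positive on $(0,1)$, so Lemma 17 gives $\tau_1\ge2\pi$. Reversing its substitution for $\psi(x)=\sin(x/2)/\sqrt\pi$ on $[0,2\pi]$ gives equality.

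For the second claim, let $F(q)=\sqrt q\,v(\log q)$. Then $F(0)=0$ and $\int_0^\infty F'^2dq=\int(v'+v/2)^2ds=\|v\|^2\le1$. Lemma 17 gives, for every real $r$,
$$\int_{-\infty}^r\frac{e^{s/2}}{v(s)}\,ds\ge\pi e^{r/2}=\frac\pi2\int_{-\infty}^re^{s/2}\,ds.$$
Now $w(s)=e^{s/2}/(1+e^s)$ is $e^{s/2}$ times a function that decreases to zero. So the restriction of $w$ to $\{p\le\gamma\}$ is a nonnegative mixture of the functions $e^{s/2}\mathbf 1\{s\le r\}$. Integrating over this mixture gives $\int_0^\gamma dp/g\ge\frac\pi2\int_0^\gamma dp/h$. ∎

### 5.2 Many pairs

Let
$$B=\int\sqrt w\,ds=\int_0^1(p(1-p))^{-3/4}dp=\frac{\Gamma(1/4)^2}{\sqrt\pi}.$$

**Theorem 19.** For every $m\ge1$, we have $\tau_m\ge\pi+1.83/m-0.97/m^2$. As $m\to\infty$,
$$\tau_m=\pi+\frac{B^2/12+o(1)}m.$$

*Proof.* Integration by parts shows that $K(s,t)=e^{-|s-t|/2}$ satisfies $\langle v,K(\cdot,t)\rangle=v(t)$. By Cauchy–Schwarz, if $\|v\|\le1$ and $\nu$ is a finite measure, then
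$$\Big(\int v\,d\nu\Big)^2\le\iint K\,d\nu\,d\nu.\tag{5}$$
In particular, $v\le1$.

*(Explicit bound)* Let $y>0$, and suppose that $A=\{v\ge y\}$ is nonempty. On each of the two half-lines outside the convex hull of $A$, we have $\int(v'^2+v^2/4)\ge|\int vv'|=y^2/2$. The set $A$ contributes at least $y^2|A|/4$. Hence $|A|\le4(y^{-2}-1)$.

For $t\ge1$, the set $\{1/V\le t\}$ in (4) therefore has measure at most $4m(t^2-1)$. Since $w$ is even and decreases in $|s|$, a centered interval has the largest $w$-mass among sets of given measure. Integrating over $t$ gives
$$\int\frac wV\ge\int w(s)\sqrt{1+|s|/(2m)}\,ds.$$
Now use $\sqrt{1+x}\ge1+x/2-x^2/8$, together with $\int s^2w=\pi^3$ and $\int|s|w=8C$, where $C=0.9159\ldots$ is Catalan's constant.

*(Asymptotic lower bound)* Put
$$\kappa(\ell)=\ell^{-2}\iint_{[0,\ell]^2}K=1-\ell/6+O(\ell^2).$$
Let $A$ have measure $\ell>0$. The map $s\mapsto|A\cap(-\infty,s]|$ is $1$-Lipschitz, and it carries Lebesgue measure on $A$ to Lebesgue measure on $[0,\ell]$. So (5) gives $\int_Av\le\ell\sqrt{\kappa(\ell)}$. By Cauchy–Schwarz,
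$$\int_A(1/v-1)\ge\ell\big(\kappa(\ell)^{-1/2}-1\big)=(1+O(\ell))\,\ell^2/12.\tag{6}$$

Fix $0<\eta\le1/8$ and $S>0$. If $v(s),v(t)\ge1-\eta$, then (5) with two point masses gives $K(s,t)\ge1-4\eta$. Hence $|s-t|\le16\eta$.

Let $E=\int w(1/V-1)$. We may assume that $E\le B^2/m$. The part of $[-S,S]$ on which $V<1-\eta$ then has measure at most $E/(\eta w(S))=o(1)$.

Split the rest of $[-S,S]$ into sets $A_1,\dots,A_m$, with $V=v_i$ on $A_i$. Each $A_i$ has diameter at most $16\eta$. Since $|w'/w|\le1/2$, the function $w$ varies on $A_i$ by a factor of $1+O(\eta)$. By (6) and Cauchy–Schwarz,
$$E\ge\frac{1-O(\eta)}{12}\sum_i\Big(\int_{A_i}\sqrt w\Big)^2\ge\frac{1-O(\eta)}{12m}\Big(\int_{-S}^S\sqrt w-o(1)\Big)^2.$$
Let $m\to\infty$, and then let $\eta\to0$ and $S\to\infty$.

*(Asymptotic upper bound)* Split $\mathbb R$ into $m$ intervals, each with $\int\sqrt w=B/m$. We have $\frac12e^{-|s|/2}\le w(s)\le e^{-|s|/2}$. So for $j\le m/2$, the $j$th breakpoint from either end has absolute value $4\log(m/j)+O(1)$. Each bounded interval thus has length $O(1)$, and their total length is $O(\log m)$.

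For a bounded interval $I$ of length $\ell$, let $z(s)=\ell^{-1}\int_IK(s,t)\,dt$. Then $\|z\|^2=\kappa(\ell)$, so $v_I=z/\sqrt{\kappa(\ell)}$ has norm one. On $I$, the function $z$ lies in $[e^{-\ell/2},1]$ and has mean $\kappa(\ell)$.

Since $1/z=2-z+O(\ell^2)$ on $I$, the mean of $1/v_I$ on $I$ is $1+\ell/12+O(\ell^2)$. Also $1/v_I\ge1$, and $w$ varies on $I$ by a factor of $1+O(\ell)$. Therefore
$$\int_Iw(1/v_I-1)\le(1+O(\ell))\frac{B^2}{12m^2}.$$

For the unbounded interval $[r,\infty)$, take the multiple of $e^{-|s-r|/4}$ that has norm one. Its contribution is $O(e^{-r/2})=O(m^{-2})$, and the other end is symmetric. Summing over the intervals gives
$$\tau_m\le\pi+\frac{B^2}{12m}+O\Big(\frac{\log m}{m^2}\Big).\qquad∎$$

## 6 Comparison with Rényi accounting

**Lemma 20.** Let $\rho,\delta_0\to0$, with $\alpha\sqrt\rho\to0$ and $\delta_0\ge\rho^{O(1)}$. The optimal $(\delta_0,\alpha,\alpha\rho^2/2)$-RDP primitive satisfies, uniformly in $\gamma\in(0,1]$,
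$$\rho\,n_\gamma(\phi^*)\le2\arcsin\sqrt\gamma+o(1).$$

*Proof.* Use (3) with $G=h$, $\zeta=\delta_0$ and a fixed $c<1$. The step from $0$ and the step to $1$ have total variation distance at most $\delta_0$. Every other step has likelihood ratios within $1\pm\sqrt\rho$ and $\chi^2\le c^2\rho^2$.

By (1), this primitive satisfies the RDP constraint for small $\rho$, so $\phi^*\ge\phi$. Apply Lemma 15 and let $c\uparrow1$. ∎

### 6.1 Thresholds under composition

**Theorem 21.** The following hold in the composition regime, for every fixed $\gamma\in(0,1]$.

1. The unrestricted optimum is $T_\infty=(\pi+o(1))\sigma\sqrt k$.
2. The parameters of $\phi^*$ can be chosen so that Proposition 4 gives $(\varepsilon,\delta)$-DP for $k$ runs and
$$n_\gamma(\phi^*)\le(2\arcsin\sqrt\gamma+o(1))\,\sigma_R\sqrt k.$$
3. Every mechanism with a $1$-cover that certifies $(\varepsilon,\delta)$ for $k$ runs has threshold at least $(2\pi-o(1))\sigma\sqrt k$, and
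$$n_\gamma\ge(\pi\arcsin\sqrt\gamma-o(1))\,\sigma\sqrt k.$$

*Proof.* For every $m$ we have $T_1/2\le T_\infty\le T_m$. So part 1 follows from Theorems 16, 18 and 19. Part 3 follows from Proposition 14 and Theorem 18.

For part 2, fix $c<1$, and set $s=\sigma_R/c$, $\varepsilon_0=\alpha/(2s^2k)$ and $\delta_0=\delta/k^2$. If $\delta$ is fixed, choose a fixed $\alpha$ with $C_\alpha(k\varepsilon_0)<\delta$. If $\delta\to0$, choose $\alpha=\varepsilon s^2$, so that $C_\alpha(k\varepsilon_0)\le\delta^{1/c^2+o(1)}$ by Lemma 5. In both cases, $k\delta_0+C_\alpha(k\varepsilon_0)\le\delta$ for large $k$. Apply Lemma 20 with $\rho=1/(s\sqrt k)$, and let $c\uparrow1$ sufficiently slowly. ∎

When $\delta\to0$ in this regime, Lemma 5 gives $\sigma_R\sim\sigma$. So $\phi^*$ is asymptotically optimal, and $T_1$ is asymptotically twice its threshold.

For a concrete example, take $(\varepsilon,\delta)=(1,10^{-5})$. Direct evaluation gives $\sigma>3.73$, and the order $\alpha=18$ gives $\sigma_R<4.05$. Hence
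$$2\sigma/\sigma_R>1.84,\qquad(\pi/2)\,\sigma/\sigma_R>1.44,\qquad\pi\sigma_R/\sigma<\pi+0.27.$$
Theorem 19 gives $\tau_6>\pi+0.278$. So for large $k$, even six pairs cannot match the threshold of $\phi^*$.

**Corollary 22.** Fix $\varepsilon$, and let $m^*(\delta)$ be the least $m$ with $\tau_m\sigma\le\pi\sigma_R$. This is the number of pairs needed to match the threshold in Theorem 21(2) as $k\to\infty$. As $\delta\to0$,
$$m^*(\delta)\sim\frac{\Gamma(1/4)^4}{3\pi^2}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

*Proof.* The condition is $\tau_m-\pi\le\pi(\sigma_R/\sigma-1)$. Apply Theorem 19 and Lemma 5. ∎

We can also confirm that $\phi^*$ itself has no useful dominating pair, as [HM26] suspected. With any fixed number of pairs, the accountant eventually certifies nothing.

**Proposition 23.** Fix $m$, $\alpha>1$ and $\varepsilon_1>0$. Let $\phi^*$ be optimal for $(k^{-2},\alpha,\varepsilon_1/k)$-RDP, so that $k$ runs are $(1/k,\alpha,\varepsilon_1)$-RDP. For every fixed $\varepsilon>0$ and $\delta\in(0,1)$, and all large $k$, no $m$-cover of $\phi^*$ certifies $(\varepsilon,\delta)$ for $k$ runs.

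*Proof.* Otherwise, Proposition 14 and Lemma 20 give $g_1,\dots,g_m\in\mathcal G$ with $\int_0^\gamma dp/\max_ig_i=O(\sqrt\gamma)$ as $\gamma\to0$. But $g_i(p)^2\le p\int_0^pg_i'^2=o(p)$, so this integral is $\omega(\sqrt\gamma)$. ∎

### 6.2 Additive noise under approximate RDP

Let $n^*$ be the threshold of $\phi^*$. Let $n_{\rm add}$ be the least threshold of an additive noise mechanism with the same RDP parameters.

**Theorem 24.** For all $\alpha>1$, $\varepsilon_0>0$ and $\delta_0\in(0,1)$, we have $n_{\rm add}\le2n^*-1$. If $\alpha$ is fixed, $\varepsilon_0\to0$ and $\varepsilon_0^{O(1)}\le\delta_0=o(\sqrt{\varepsilon_0})$, then
$$n^*\sim\pi\sqrt{\frac\alpha{2\varepsilon_0}},\qquad n_{\rm add}\sim2\pi\sqrt{\frac\alpha{2\varepsilon_0}}.$$

*Proof.* The first claim follows from Lemma 10, because mixtures and post-processing preserve approximate RDP.

For the second, let $\rho=\sqrt{2\varepsilon_0/\alpha}$. The pair $(P_+,P)$ of an additive noise mechanism is a $1$-cover that satisfies condition (b). Proposition 14, Theorem 18 and Lemma 20 give
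$$2\pi-o(1)\le\rho\,n_{\rm add}\le2\rho\,n^*\le2\pi+o(1).\qquad∎$$

By monotonicity in $\varepsilon_0$, we can restate this for a given threshold $n\to\infty$, with $\alpha$ fixed and $n^{-O(1)}\le\delta_0=o(1/n)$. The optimal additive noise of [HM26, Section 6.3] has $\varepsilon_0\sim2\alpha\pi^2/n^2$. The optimal primitive has $\varepsilon_0\sim\alpha\pi^2/(2n^2)$, which is four times smaller.

## 7 Conclusion

For the threshold in partition selection, requiring a single dominating pair is the same restriction as requiring additive noise. It never costs more than a factor of two, and under many compositions it costs the full factor. More pairs reduce the excess only at rate $1/m$. In this regime, the Rényi analysis of [HM26] is within the factor $\sigma_R/\sigma$ of the best possible.

Two questions remain.

- **Few compositions.** Our sharp constants are limits as $k\to\infty$. It would be useful to know $T_1/T_\infty$ when $k$ is comparable to $\log(1/\delta)$.
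- **Weighted selection.** Our lower bounds apply to weighted mechanisms with unit $L^2$ sensitivity, including SNAPS [HM26], by restricting to integer weights on one partition. We have not determined whether $\tau_m$ is attainable there, since a cover must then dominate changes to many partitions at once.

## References

[AAC+23] W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar. Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. ISIT, 2023.

[AR23] J. Awan, A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343.

[AV23] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Annals of Statistics, 2023.

[Bic81] P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Annals of Statistics, 1981.

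[Bok26] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120.

[BW18] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.

[CKS20] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.

[DDR20] J. Dong, D. Durfee, R. Rogers. Optimal differential privacy composition for exponential mechanisms. ICML, 2020.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[DVGM22] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs, 2022.

[FS19] F. Farokhi, H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. Automatica, 2019.

[GDG+26] G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249.

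[HH80] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[HM26] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.

[KJH20] A. Koskela, J. Jälkö, A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS, 2020.

[Mir17] I. Mironov. Rényi differential privacy. CSF, 2017.

[PD51] P. Panter, W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. Proceedings of the IRE, 1951.

[PS22] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[RGC+26] A. Riess, J. F. Gomez, F. Calmon, J. Schnabel, G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562.

[SMM19] D. Sommer, S. Meiser, E. Mohammadi. Privacy loss classes: the central limit theorem in differential privacy. PoPETs, 2019.

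[Sto74] W. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.
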